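\documentclass[12pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cnd}[thm]{Condition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\zz}{\mathfrak z}
\newcommand{\e}{\varepsilon}
\newcommand{\wdt}{\widetilde}
\newcommand{\pg}{\partial_\gamma}
\newcommand{\pl}{\partial_\lambda}

\title{Recovering a Growth Model with Two Revenue Sources\\ from Its Long-Term Average Profit}
\author{Claude}
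\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the inverse problem for long-term average impulse control of a one-dimensional diffusion that earns a harvest revenue and a running subsidy. The data are the optimal profit rates as a function of the price, the fixed cost and the scale of the subsidy; neither the state nor the optimal thresholds are observed. The coefficients are continuous, the subsidy function is strictly increasing and the reward rate is unimodal. If the state interval and the subsidy function are known, the profits for all fixed costs and all small subsidies determine the drift and the volatility. The profits on an arbitrarily small open set of parameters with interior thresholds determine the supply and subsidy rates of the reflection policies near those thresholds, up to a shift of the state, except for certain twin models. Twins come from plane quartic curves, and we determine exactly which quartics occur. A real-analytic model has no twin, but there are smooth twins with strictly concave drifts and a common subsidy function. We also characterize smooth profit functions locally, and show that three sensitivities left indeterminate by Helmes, Stockbridge and Zhu take exactly four of the eight strict sign patterns.
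\end{abstract}

\section{Introduction}

This paper asks how much of a stochastic growth model can be recovered from the profit that an optimal manager draws from it. The question has a practical and a mathematical side. For a renewable resource, an outside observer may see the accounts without seeing the stock. Mathematically, the profit blends information from two states, the level at which the manager intervenes and the level to which she resets, and it is not clear that the two contributions can be separated. We show that the only obstruction to separating them is a plane curve of degree four.

The setting is that of \citet{HSZ}. Without interventions, the state evolves on an interval $\I=(a,b)$ according to
\begin{equation}\label{e:X0}
dX_0(t)=\mu(X_0(t))\,dt+\sigma(X_0(t))\,dW(t).
\end{equation}
A policy $R=\{(\tau_k,Y_k)\}$ lowers the state by $Y_k$ at time $\tau_k$. If $X^R$ is the controlled process, the policy earns
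\begin{equation}\label{e:J}
J(R)=\liminf_{t\to\infty}t^{-1}\EE\bigg[\int_0^t\gamma c(X^R(s))\,ds+\sum_{k\ge1}I_{\{\tau_k\le t\}}(pY_k-K)\bigg].
\end{equation}
Here $p>0$ is the price, $K>0$ is the fixed cost, $c$ is the subsidy function and $\gamma>0$ is its scale. We call the optimal value $F^*(p,K,\gamma)$ the \emph{profit function}. Helmes, Stockbridge and Zhu prove that, when intervening pays, it is optimal to reset the state to a level $w^*$ whenever it reaches a level $y^*$. For interior thresholds they obtain
\begin{equation}\label{e:foc}
F^*=p\,u(w^*)+\gamma\,v(w^*)=p\,u(y^*)+\gamma\,v(y^*),
\end{equation}
in which $u(x)$ and $v(x)$, their $h_\mu(x)$ and $h_c(x)$, are the supply rate and the average of $c$ under reflection at $x$. We call the curve $x\mapsto(u(x),v(x))$ the \emph{frontier} of the model. The profit function depends on the model only through the frontier, and the frontier together with $c$ determines $\mu$ and $\sigma$. By \eqref{e:foc}, one value of $F^*$ gives a line that cuts the frontier twice. It does not say where.

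The second revenue source is essential. When $\gamma=0$, the diffusions
\begin{equation}\label{e:logistic}
dX_0=X_0(1-X_0)\big[\big(1+\e(1-2X_0)\big)\,dt+\sqrt{2\e}\,dW\big],\qquad 0<\e<1,
\end{equation}
on $(0,1)$ all have $u(x)=x(1-x)$, and hence the same profit at every price and fixed cost. With both sources, and under Conditions \ref{c:model} and \ref{c:unimodal} below, we prove the following.
\begin{itemize}
\item[(a)] The values $F^*(1,K,\gamma)$ for all $K$ and all small $\gamma$ determine the whole frontier up to a shift of the state. Given $\I$ and $c$, they determine $\mu$ and $\sigma$ (Theorem \ref{t:global}).
\item[(b)] Suppose two profit functions agree on a connected open set of parameters, however small, at which intervening pays and the thresholds are interior. Then either the frontiers agree near the thresholds up to a shift, or the four frontier points at the thresholds of the two models move on one quartic curve (Theorem \ref{t:local}). In the second case we call the models twins. Theorem \ref{t:quartics} determines exactly which quartics occur.
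\item[(c)] A real-analytic model has no twin. Among real-analytic models with given $\I$ and $c$, the profits on any such open set determine $\mu$ and $\sigma$ everywhere (Corollary \ref{c:analytic}). In contrast, there are smooth twins with strictly concave drifts and the same $\I$ and $c$ whose profits agree whenever $K/p\ge3/4$ (Theorem \ref{t:example}).
\item[(d)] The smooth functions that occur as profit functions near such parameters are characterized by an overdetermined system and explicit inequalities. For a real-analytic model, at a dense open set of these parameters, the frontier points at both thresholds are found from a root of one quadratic equation (Theorem \ref{t:range}).
\end{itemize}
The same formulas settle the joint behavior of the three entries marked indeterminate in the sensitivity table of \citet[Proposition 6.3]{HSZ}.

The forward problem belongs to a large literature on harvesting; see \citet{AH}, \citet{LZ} and \citet{Saa} for related singular and impulse problems. \citet{CS} learn an unknown drift from an observed trajectory of the state. The inverse results closest to ours recover a diffusion from the values of discounted stopping problems \citep{AJ,EH,HK}. Each of those stopping problems has a single free threshold, and a duality inverts the problem. We know of no such result for impulse control with two free thresholds.

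Two of our tools come from other subjects. The integral \eqref{e:ramp} below has the form of the industry profit function in the model of \citet{Hou}, which \citet{HS} analyze through the Radon transform; the proof of (a) uses the usual moment identities for that transform. The geometry behind (b) is Lie's theorem that surfaces of double translation arise from plane quartics; see \citet{Sch}, \citet{Gri} and \citet{Lit}. Proposition \ref{p:lie} is a version of that theorem and is not new in substance. Its proof follows the Darboux--Griffiths argument, which \citet{Kis} developed for real smooth curves by means of moments. We include the proof because our weights are only continuous and the conclusion is needed on a whole connected set. Differential conditions for translation surfaces, as in (d), go back to \citet{Rei}. The contributions here are the link between this geometry and impulse control, the identification theorems, and the construction of diffusions that realize the exceptional cases.

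Section \ref{s:form} specifies the models. Section \ref{s:K} converts the profit function into a break-even cost. Section \ref{s:inverse} treats uniqueness, existence and reconstruction, and Section \ref{s:twins} constructs twins. Section \ref{s:sens} contains the sensitivity result and Section \ref{s:concl} concludes. One construction is deferred to Appendix \ref{app}.

Throughout, smooth means $C^\infty$, a tilde marks the quantities of a second model, and $Bf(w,y)=f(y)-f(w)$.

\section{Formulation}\label{s:form}

This section fixes the class of models and records what is needed from the forward problem.
\medskip

\noindent{\bf\em Dynamics.} Let $-\infty<a<b\le\infty$ and fix $x_0\in\I$. The scale and speed densities of \eqref{e:X0} are
\[
s(x)=\exp\Big\{-\int_{x_0}^x\frac{2\mu(z)}{\sigma^2(z)}\,dz\Big\},\qquad m(x)=\frac{2}{\sigma^2(x)s(x)},
\]
and we write $M(x)=\int_a^xm(z)\,dz$. Boundaries are classified as in \citet[Chapter 15]{KT}.

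\begin{cnd}\label{c:model}
\begin{itemize}
\item[(a)] The functions $\mu$ and $\sigma>0$ are continuous on $\I$. The drift has a limit at each endpoint, and its limit $\mu(a)$ at $a$ is finite.
\item[(b)] The boundary $a$ is non-attracting, $b$ is natural, $M$ is finite on $\I$, and $s(x)M(x)\to\infty$ as $x\to b$.
\item[(c)] The function $c:\I\to[0,\infty)$ is continuous, bounded and strictly increasing.
\end{itemize}
\end{cnd}

These are Conditions 2.1 and 2.5 of \citet{HSZ}, with $\sigma$ taken continuous and the monotonicity of $c$ taken strict. A \emph{model} is a quadruple $(\I,\mu,\sigma,c)$ satisfying Condition \ref{c:model}. It is \emph{smooth}, or \emph{analytic}, if $\mu$, $\sigma$ and $c$ are smooth, or real-analytic, on $\I$.
\medskip

\noindent{\bf\em Reward Structures.} The time potential $\xi$ and the running reward potential $g$ are defined, up to constants, by $\xi'=sM$ and $g'(x)=s(x)\int_a^xc\,dM$. The frontier is given by
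\[
u(x)=\frac1{\xi'(x)},\qquad v(x)=\frac{g'(x)}{\xi'(x)}=\frac1{M(x)}\int_a^xc\,dM .
\]
Thus $u\,d\xi=dx$ and $v\,d\xi=dg$. Set $\bar c=v(b-)$ and
\begin{equation}\label{e:F}
F(w,y)=\frac{p(y-w)-K+\gamma Bg(w,y)}{B\xi(w,y)},\qquad F^*(p,K,\gamma)=\sup_{a<w<y<b}F(w,y).
\end{equation}
The next proposition collects results of \citet[Proposition 2.2, Section 3, Section 4.1 and Lemma 5.3]{HSZ}. Admissible policies are those of their Definition 2.3; they enter this paper only through part (iii).

\begin{prop}\label{p:HSZ}
The following hold for every model.
\begin{itemize}
\item[(i)] $u(x)=M(x)^{-1}\int_a^x\mu\,dM$. Either $a$ is natural and $\mu(a)=0$, or $a$ is an entrance boundary and $\xi(a+)>-\infty$.
\item[(ii)] Under reflection at $x$, the long-term average supply rate is $u(x)$ and the long-term average of $c$ is $v(x)$.
\item[(iii)] Resetting from $y$ to $w$ earns $F(w,y)$, and never intervening earns $\gamma\bar c=\lim_{y\to b}F(w,y)$. If $F^*>\gamma\bar c$, then $F^*$ is the maximum of \eqref{e:J} over all admissible policies. If in addition $a$ is natural, the supremum in \eqref{e:F} is attained.
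\end{itemize}
\end{prop}

By (i) and Condition \ref{c:model}(b), $u$ is bounded, with $u(a+)=\mu(a)$ and $u(b-)=0$. Hence $F^*$ is finite. It is convex, therefore continuous on $(0,\infty)^3$, and positively homogeneous. It is the optimal value also when $F^*=\gamma\bar c$: the optimal value is nondecreasing in $p$, and one can raise $p$ until $F^*$ exceeds $\gamma\bar c$ by as little as desired.

The first lemma reduces the inverse problem to finding the frontier.

\begin{lem}\label{l:coeff}
The functions $u$ and $v$ are $C^1$, with $u>0$, $v>c(a+)$ and $v'>0$. With $\ell=M/m$,
\begin{equation}\label{e:coeff}
c=v+\ell v',\qquad \mu=u+\ell u',\qquad \sigma^2=2u\ell .
\end{equation}
Hence $u$, $v$ and $c$ on an open set determine $\mu$ and $\sigma$ on that set.
\end{lem}

\begin{proof}
We have $(Mv)'=cm$, $(Mu)'=(1/s)'=\mu m$ and $\sigma^2=2/(sm)$, which give \eqref{e:coeff}. Since $c$ is strictly increasing, $c(a+)<v<c$. Therefore $v'>0$ and $\ell=(c-v)/v'$.
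\end{proof}

By homogeneity we usually take $p=1$, and we write $r_\gamma=\mu+\gamma c$ and $h_\gamma=u+\gamma v$. The following shape condition is imposed only for the values of $\gamma$ under discussion.

\begin{cnd}\label{c:unimodal}
There are $a<x'\le x''\le b$ such that $r_\gamma$ is strictly increasing on $(a,x')$, constant on $(x',x'')$ and strictly decreasing on $(x'',b)$.
\end{cnd}

This is Condition 2.6 of \citet{HSZ}, except that we allow $x''=b$. By \eqref{e:coeff} and an integration by parts, $h_\gamma'(x)=m(x)M(x)^{-2}\int_a^xM\,dr_\gamma$. So under Condition \ref{c:unimodal}, either $h_\gamma'>0$ on $\I$, or $h_\gamma'$ has exactly one zero, with $h'_\gamma>0$ to its left and $h'_\gamma<0$ to its right.

\section{The Break-Even Cost}\label{s:K}

It is convenient to invert the profit function in the fixed cost. For $\gamma>0$ and $\lambda>\gamma\bar c$, define the \emph{break-even cost}
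\[
\K(\gamma,\lambda)=\sup_{a<w\le y<b}\int_w^y(h_\gamma-\lambda)\,d\xi .
\]
The integral equals $y-w+\gamma Bg(w,y)-\lambda B\xi(w,y)$. Therefore, for $K>0$,
\begin{equation}\label{e:dual}
F^*(1,K,\gamma)>\lambda\quad\Longleftrightarrow\quad K<\K(\gamma,\lambda).
\end{equation}
The set $\{h_\gamma>\lambda\}$ stays away from $b$, and also from $a$ when $a$ is natural. By Proposition \ref{p:HSZ}(i), it has finite $d\xi$-measure. Under Condition \ref{c:unimodal} it is an interval or empty, so
\begin{equation}\label{e:ramp}
\K(\gamma,\lambda)=\int_\I(u+\gamma v-\lambda)^+\,d\xi .
\end{equation}

\begin{defn}[Regularity]
A triple $(p,K,\gamma)\in(0,\infty)^3$ is \emph{regular} if Condition \ref{c:unimodal} holds for $\gamma/p$, if $F^*>\gamma\bar c$, and if the supremum in \eqref{e:F} is attained. A pair $(\gamma,\lambda)$ with $\gamma>0$ is \emph{regular} if Condition \ref{c:unimodal} holds for $\gamma$, if $\lambda>\gamma\bar c$, and if $h_\gamma=\lambda$ has two roots $x_1<x_2$ in $\I$. A \emph{window} is a nonempty connected open set of regular pairs.
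\end{defn}

If $(1,K,\gamma)$ is regular, the first-order conditions for $F$ are \eqref{e:foc}. Then $(\gamma,F^*)$ is a regular pair, $(x_1,x_2)=(w^*,y^*)$ and $\K(\gamma,F^*)=K$. Conversely, a regular pair $(\gamma,\lambda)$ gives the regular triple $(1,\K(\gamma,\lambda),\gamma)$, whose profit is $\lambda$.

On an open set of regular triples, $F^*$ is continuous and strictly decreasing in $K$. So $(p,K,\gamma)\mapsto(\gamma/p,F^*/p)$ maps connected open sets of regular triples onto windows. Knowing $F^*$ locally is thus the same as knowing $\K$ on a window. By homogeneity, it is enough that $p$ and $\gamma$ vary while $K$ stays fixed.

The Hessian of $\K$ turns out to be a sum of two terms, one from each threshold. The next definition describes such a decomposition without reference to a model.

\begin{defn}[Splittings]
Let $U\subset\RR^2$ be open and $\K\in C^2(U)$. A \emph{splitting} of $\K$ consists of continuous functions $v_1<v_2$ and $\omega_1,\omega_2>0$ on $U$ whose moments $n_k=\omega_1v_1^k+\omega_2v_2^k$ satisfy
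\begin{equation}\label{e:hess}
n_0=\K_{\lambda\lambda},\qquad n_1=-\K_{\gamma\lambda},\qquad n_2=\K_{\gamma\gamma}
\end{equation}
and, in the sense of distributions,
\begin{equation}\label{e:moment}
\pg n_k+\pl n_{k+1}=0,\qquad k\ge0 .
\end{equation}
\end{defn}

\begin{lem}\label{l:split}
Let $U$ be a window of a model. For $i=1,2$, put
\[
v_i=v(x_i),\qquad u_i=u(x_i)=\lambda-\gamma v_i,\qquad \omega_i=\frac1{u_i\,|h_\gamma'(x_i)|}.
\]
Then $\K\in C^2(U)$, and $(v_i,\omega_i)$ is a splitting of $\K$, called the splitting of the model. Moreover,
\begin{gather}
\K_\lambda=-B\xi(x_1,x_2),\qquad \K_\gamma=Bg(x_1,x_2),\qquad x_2-x_1=\K-\gamma\K_\gamma-\lambda\K_\lambda,\label{e:first}\\
dx_i=(-1)^{i-1}u_i\,\omega_i\,(d\lambda-v_i\,d\gamma),\label{e:dx}\\
\K>0>\K_\lambda,\qquad 0<v_1<-\K_\gamma/\K_\lambda<v_2<\lambda/\gamma,\qquad \pl v_1>0>\pl v_2 .\label{e:signs}
\end{gather}
\end{lem}

\begin{proof}
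We have $h_\gamma'(x_1)>0>h_\gamma'(x_2)$. By the implicit function theorem, $x_i$ is $C^1$ and $h_\gamma'(x_i)\,dx_i=d\lambda-v_i\,d\gamma$. This is \eqref{e:dx}. Hence $N_k=\int_{x_1}^{x_2}v^k\,d\xi$ is $C^1$, with
\[
\pl N_k=-n_k,\qquad \pg N_k=n_{k+1},
\]
and \eqref{e:moment} follows. The integrand in $\K=\int_{x_1}^{x_2}(h_\gamma-\lambda)\,d\xi$ vanishes at both limits, so $\K_\lambda=-N_0$ and $\K_\gamma=N_1$. This gives $\K\in C^2(U)$, \eqref{e:hess} and \eqref{e:first}. Finally, \eqref{e:signs} holds because $u$, $v$ and $v'$ are positive and $N_1/N_0$ is an average of $v$ over $(x_1,x_2)$.
\end{proof}

Since $n_0n_2-n_1^2=\omega_1\omega_2(v_2-v_1)^2$, the Hessian of $\K$ is positive definite on every window.

\begin{defn}[Twins]
Let $U$ be a window of two models, with $\K=\wdt\K$ on $U$. The models are \emph{equivalent on $U$} if there is a constant $\delta$ such that $\wdt x_i=x_i+\delta$ on $U$ for $i=1,2$, and
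\[
(\wdt u,\wdt v)(x+\delta)=(u,v)(x)\qquad\text{for all }x\in x_1(U)\cup x_2(U).
\]
Otherwise they are \emph{twins on $U$}.
\end{defn}

The set $x_1(U)\cup x_2(U)$ is open by \eqref{e:dx}. If equivalent models also satisfy $\wdt c(\cdot+\delta)=c$ on this set, then Lemma \ref{l:coeff} gives $\wdt\mu(\cdot+\delta)=\mu$ and $\wdt\sigma(\cdot+\delta)=\sigma$ there.

\begin{lem}\label{l:equiv}
Two models with $\K=\wdt\K$ on a common window $U$ are equivalent on $U$ if and only if they have the same splitting.
\end{lem}

\begin{proof}
If the splittings agree, \eqref{e:dx} shows that each $\wdt x_i-x_i$ is constant on $U$. The two constants are equal by the last identity in \eqref{e:first}. Both frontiers pass through $(\lambda-\gamma v_i,v_i)$ at their $i$th threshold, so the models are equivalent. The converse follows from the formulas for $v_i$ and $\omega_i$.
\end{proof}

\begin{lem}\label{l:atoms}
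Let $v_1<v_2$ and $\omega_1,\omega_2>0$ be $C^1$ functions. If \eqref{e:moment} holds for $k\le3$, then
\begin{equation}\label{e:atoms}
\pg v_i+v_i\,\pl v_i=0,\qquad \pg\omega_i+\pl(v_i\omega_i)=0,\qquad i=1,2 .
\end{equation}
Conversely, \eqref{e:atoms} implies \eqref{e:moment} for all $k$.
\end{lem}

\begin{proof}
Denote the left sides in \eqref{e:atoms} by $\alpha_i$ and $\beta_i$. With $f(z)=z^k$,
\[
\pg n_k+\pl n_{k+1}=\sum_{i=1}^2\big[\omega_i\alpha_if'(v_i)+\beta_if(v_i)\big].
\]
This proves the converse. The direct statement follows because a cubic can have any prescribed values and slopes at $v_1$ and $v_2$.
\end{proof}

\begin{rem}
Let $\Gamma(x)=(x,g(x),\xi(x))$. The harvest, subsidy and length of a cycle form the vector $\Gamma(y)-\Gamma(w)$. These vectors sweep out a translation surface, and $\K$ is its support function in the direction $(1,\gamma,-\lambda)$. Twins generate one piece of surface by translation in two ways, which is the situation studied by Lie.
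\end{rem}

\section{The Inverse Problem}\label{s:inverse}

\subsection{Uniqueness from All Fixed Costs}

We first show that the ambiguity in \eqref{e:logistic} is removed by subsidies of arbitrarily small size.

\begin{thm}\label{t:global}
Let $\gamma_1>0$. Assume that two models satisfy Condition \ref{c:unimodal} for $0<\gamma<\gamma_1$, and that $F^*(1,K,\gamma)=\wdt F^*(1,K,\gamma)$ for these $\gamma$ and all $K>0$. Put $\delta=\wdt a-a$. Then $\wdt\I=\I+\delta$ and $(\wdt u,\wdt v)(\cdot+\delta)=(u,v)$ on $\I$. In particular, if $\wdt\I=\I$ and $\wdt c=c$, then $\wdt\mu=\mu$ and $\wdt\sigma=\sigma$.
\end{thm}

\begin{proof}
Fix $\lambda>0$. For all small $\gamma$, \eqref{e:dual} gives $\K(\gamma,t)=\wdt\K(\gamma,t)$ for every $t\ge\lambda$. By \eqref{e:ramp} and Fubini's theorem, for $k\ge1$,
\[
\int_\lambda^\infty\frac{(t-\lambda)^{k-1}}{(k-1)!}\,\K(\gamma,t)\,dt=\int_\I\frac{[(u+\gamma v-\lambda)^+]^{k+1}}{(k+1)!}\,d\xi .
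\]
Locally in $\gamma$, the last integrand vanishes outside one set of finite $d\xi$-measure, and $u$ and $v$ are bounded. We may therefore differentiate $k$ times under the integral to obtain
\begin{equation}\label{e:allmoments}
\int_\I v^k(h_\gamma-\lambda)^+\,d\xi=\pg^k\int_\lambda^\infty\frac{(t-\lambda)^{k-1}}{(k-1)!}\,\K(\gamma,t)\,dt .
\end{equation}
So the left side is the same for both models, as it is for $k=0$. Let $\gamma\downarrow0$ and use $d\xi=dx/u$. It follows that
\begin{equation}\label{e:push}
\int_\I f(v(x))\Big(1-\frac\lambda{u(x)}\Big)^+dx=\int_{\wdt\I}f(\wdt v(x))\Big(1-\frac\lambda{\wdt u(x)}\Big)^+dx
\end{equation}
for every polynomial $f$. A finite measure on a compact interval is determined by its moments, so \eqref{e:push} holds for every Borel function $f\ge0$.

Let $\lambda\downarrow0$ in \eqref{e:push}. By monotone convergence, the intervals $\{v\le z\}$ and $\{\wdt v\le z\}$ have the same length for each $z$. Since $v$ and $\wdt v$ are continuous and strictly increasing, this gives $\wdt\I=\I+\delta$ and $\wdt v(\cdot+\delta)=v$. Now \eqref{e:push} says that $(1-\lambda/u)^+=(1-\lambda/\wdt u(\cdot+\delta))^+$ for all $\lambda>0$, so $\wdt u(\cdot+\delta)=u$. The last assertion follows from Lemma \ref{l:coeff}.
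\end{proof}

\subsection{Uniqueness from Local Data}

Formula \eqref{e:allmoments} uses fixed costs all the way down to zero. On a small window it is unavailable, and \eqref{e:hess} gives only three equations for the four unknowns $v_1,v_2,\omega_1,\omega_2$. The remaining information lies in \eqref{e:moment}.

\begin{prop}\label{p:lie}
Let $U$ be connected and open, and let $(v_i,\omega_i)$ and $(\wdt v_i,\wdt\omega_i)$ be different splittings of $\K\in C^2(U)$. Then there is a real polynomial $Q(u,v)$ of degree four with the following property. For every $(\gamma,\lambda)\in U$, the polynomial $q(z)=Q(\lambda-\gamma z,z)$ has the four simple roots $v_1,v_2,\wdt v_1,\wdt v_2$, the two pairs interlace, and
\begin{equation}\label{e:weights}
\omega_i=\frac1{q'(v_i)},\qquad \wdt\omega_i=-\frac1{q'(\wdt v_i)},\qquad i=1,2 .
\end{equation}
\end{prop}

\begin{proof}
The differences $d_k=n_k-\wdt n_k$ are the moments of a signed measure with at most four atoms, and $d_0=d_1=d_2=0$ by \eqref{e:hess}. By the Vandermonde determinant, the splittings agree wherever $d_3=0$, and the four points are distinct wherever $d_3\ne0$. Let $U'$ be a component of the nonempty open set $\{d_3\ne0\}$. On $U'$, for large $z$, put
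\[
\Phi(z)=\sum_{i=1}^2\Big(\frac{\omega_i}{z-v_i}-\frac{\wdt\omega_i}{z-\wdt v_i}\Big)=\sum_{k\ge3}d_kz^{-k-1}.
\]
This rational function has four simple poles and behaves like $d_3z^{-4}$ at infinity. Hence $\Phi=1/q$, where
\[
q(\gamma,\lambda,z)=d_3^{-1}\prod_{i=1}^2(z-v_i)(z-\wdt v_i)=:\sum_{j=0}^4a_j(\gamma,\lambda)z^j .
\]
Taking residues gives \eqref{e:weights}. The pairs interlace because $q'$ alternates in sign along the roots.

Take a disc whose closure lies in $U'$, and fix a real $z$ so large that the series converges uniformly on it. By \eqref{e:moment}, $(\pg+z\pl)\Phi=0$ there in the sense of distributions. The continuous function $\Phi$ is thus constant on segments with direction $(1,z)$, and so is $q=1/\Phi$. Hence $(\pg+z\pl)q=0$ for all large $z$, that is,
\[
\pg a_j+\pl a_{j-1}=0,\qquad 0\le j\le5,\qquad a_{-1}=a_5=0 .
\]
Iterating gives $\pg^{j+1}a_j=0$ and $\pl^{5-j}a_j=0$. Every distributional derivative of $a_j$ of order five therefore vanishes. So $a_j$ is a polynomial on the disc, of degree at most $4-j$ in $\lambda$.

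Extend $q$ from the disc as a polynomial in $(\gamma,\lambda,z)$. The identity $(\pg+z\pl)q=0$ persists, so
\[
q(\gamma,\lambda,z)=q(0,\lambda-\gamma z,z)=Q(\lambda-\gamma z,z),\qquad Q(u,v):=\sum_{j=0}^4a_j(0,u)v^j .
\]
The degree of $Q$ is at most four, and it equals four because $a_4\ne0$.

Overlapping discs give the same $Q$, so one polynomial serves on all of $U'$. Then $1/d_3=a_4$ is a polynomial on $U'$, and $d_3$ cannot vanish at a boundary point of $U'$ in $U$. Since $U$ is connected, $U'=U$.
\end{proof}

We refer to the images of $x_1(U)$ and $x_2(U)$ under $(u,v)$ as the two \emph{arcs} of a model over the window $U$.

\begin{thm}\label{t:local}
Let $U$ be a window of a model.
\begin{itemize}
\item[(i)] If the model has a twin on $U$, then the arcs of both models lie on a real quartic curve $Q=0$, and their splittings are as described in Proposition \ref{p:lie}.
\item[(ii)] If the two arcs of the model do not lie on a common conic, possibly degenerate, then all of its twins on $U$ are equivalent to each other.
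\item[(iii)] If the model is analytic, then $\K$ has only one splitting on $U$. In particular, the model has no twin, analytic or not.
\end{itemize}
\end{thm}

\begin{proof}
(i) Combine Lemmas \ref{l:split} and \ref{l:equiv} with Proposition \ref{p:lie}.

(ii) Two inequivalent twins give different quartics $Q$ and $\widehat Q$. Put $P=Q-\widehat Q\ne0$. By \eqref{e:weights}, $P(\lambda-\gamma z,z)$ vanishes together with its derivative at $z=v_1$ and $z=v_2$, for every $(\gamma,\lambda)\in U$. Let $D$ be the product of the distinct irreducible factors of $P$; it vanishes on both arcs. Since $D$ is square-free, $D(\lambda-\gamma z,z)$ has exactly $\deg D$ distinct complex roots for all $(\gamma,\lambda)$ outside a proper algebraic set. Choose such a point in $U$. There $P(\lambda-\gamma z,z)$ is nonzero and has degree at most four, so its only roots are $v_1$ and $v_2$. Thus $\deg D=2$, and the arcs lie on a conic.

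(iii) Suppose there is a second splitting, and let $Q$ be given by Proposition \ref{p:lie}. Fix a value of $\gamma$ that occurs in $U$. The functions $u$ and $v$ are analytic on $\I$, and so is
\[
\Lambda(x)=(\partial_vQ-\gamma\,\partial_uQ)(u(x),v(x)).
\]
By \eqref{e:weights}, $\Lambda(x_i)=q'(v_i)=u(x_i)|h_\gamma'(x_i)|$. As $\lambda$ varies, $x_1$ sweeps out an interval on which $\Lambda=uh_\gamma'$. By analyticity this identity holds on all of $\I$. But $\Lambda(x_2)>0>u(x_2)h_\gamma'(x_2)$, a contradiction.
\end{proof}

\begin{cor}\label{c:analytic}
Let two analytic models have the same $\I$ and $c$. If their profit functions agree on a nonempty open set of triples that are regular for both, then $\wdt\mu=\mu$ and $\wdt\sigma=\sigma$ on $\I$.
\end{cor}

\begin{proof}
By Theorem \ref{t:local}(iii), the models are equivalent on a window. Exchanging them if necessary, assume $\delta\ge0$. By analyticity, $(\wdt u,\wdt v)(x+\delta)=(u,v)(x)$ for $a<x<b-\delta$. If $\delta>0$, letting $x\downarrow a$ gives $\wdt v(a+\delta)=c(a+)$, contrary to Lemma \ref{l:coeff}. So $\delta=0$, and the same lemma completes the proof.
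\end{proof}

For example, the corollary covers $\mu(x)=\rho x(1-x)$, $\sigma(x)=\varsigma x(1-x)$ and $c(x)=x$ on $(0,1)$, with $2\rho>\varsigma^2$. For this model every triple with $F^*>\gamma\bar c$ is regular.

\subsection{Existence and Reconstruction}

We next ask which functions are break-even costs. The following proposition, proved in Appendix \ref{app}, shows that the inequalities \eqref{e:signs} are the only further constraint on a smooth splitting.

\begin{prop}\label{p:realize}
Let $\gamma_0>0$, and let $v_i$ and $\omega_i>0$ be smooth solutions of \eqref{e:atoms} near $(\gamma_0,\lambda_0)$. Let $K_0$, $T$ and $\bar v$ be positive numbers. Assume that, at $(\gamma_0,\lambda_0)$,
\[
0<v_1<\bar v<v_2<\lambda_0/\gamma_0,\qquad \pl v_1>0>\pl v_2 .
\]
Then some smooth model has the splitting $(v_i,\omega_i)$ on a window containing $(\gamma_0,\lambda_0)$, and satisfies $(\K,\K_\gamma,\K_\lambda)=(K_0,\bar vT,-T)$ at that point.
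\end{prop}

Now let $\K$ be any smooth function with positive definite Hessian. Define $n_0,n_1,n_2$ by \eqref{e:hess}, and put $\Delta=n_0n_2-n_1^2>0$. For each $\theta\in\RR$ there is exactly one positive measure with two atoms whose first four moments are $n_0,n_1,n_2,\theta$. This is the two-point Gauss rule. Its atoms $v_1<v_2$ are the roots of
\begin{equation}\label{e:gauss}
\Delta z^2-(n_0\theta-n_1n_2)z+n_1\theta-n_2^2=0,
\end{equation}
and its weights are determined by $n_0$ and $n_1$. Indeed, the left side of \eqref{e:gauss} is the quadratic orthogonal to $1$ and $z$ for these moments. It equals $-\Delta^2/n_0^2$ at $z=n_1/n_0$, so the roots are real and simple and the weights are positive. Atoms and weights depend smoothly on the four moments. The $3\times3$ Hankel determinant of a measure with two atoms vanishes, so the next moment is
\[
E(\gamma,\lambda,\theta)=\frac{n_0\theta^2-2n_1n_2\theta+n_2^3}{\Delta}.
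\]
Let $\D=\pl-\K_{\gamma\gamma\gamma}\,\partial_\theta$ act on functions of $(\gamma,\lambda,\theta)$.

\begin{thm}\label{t:range}
Let $\K$ be smooth, with positive definite Hessian, on an open set $U\subset(0,\infty)\times\RR$.
\begin{itemize}
\item[(i)] The splittings of $\K$ correspond one-to-one, through $\theta=n_3$, to the smooth solutions of
\begin{equation}\label{e:system}
\theta_\lambda=-\K_{\gamma\gamma\gamma},\qquad \theta_\gamma=-(\D E)(\gamma,\lambda,\theta).
\end{equation}
Every solution satisfies
\begin{equation}\label{e:quadratic}
(\D^2E)(\gamma,\lambda,\theta)-\K_{\gamma\gamma\gamma\gamma}=0 .
\end{equation}
The left side is a polynomial of degree at most two in $\theta$, whose coefficients involve only derivatives of $\K$ of orders two to four at $(\gamma,\lambda)$.
\item[(ii)] Let $(\gamma_0,\lambda_0)\in U$. Then $\K$ is the break-even cost of some model on a window containing this point if and only if \eqref{e:system} has a solution near it whose splitting satisfies \eqref{e:signs} at $(\gamma_0,\lambda_0)$. The model can then be taken smooth.
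\item[(iii)] If $\K$ is the break-even cost of an analytic model on a window $U$, then \eqref{e:system} has exactly one solution, and the polynomial in \eqref{e:quadratic} is nonzero on a dense open subset of $U$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Take a splitting and put $\theta=n_3$. The case $k=2$ of \eqref{e:moment} is the first equation of \eqref{e:system}. Since $\theta$ is continuous, that equation holds classically. Hence $n_4=E(\gamma,\lambda,\theta)$ has the continuous derivative $\pl n_4=(\D E)(\gamma,\lambda,\theta)$, and the case $k=3$ is the second equation. So $\theta$ is $C^1$, and \eqref{e:system} shows inductively that it is smooth. Equating $\theta_{\lambda\gamma}$ and $\theta_{\gamma\lambda}$ gives \eqref{e:quadratic}.

Conversely, a solution $\theta$ defines smooth $v_i$ and $\omega_i$ through \eqref{e:gauss}. They satisfy \eqref{e:moment} for $k=0,1$ by \eqref{e:hess}, and for $k=2,3$ by \eqref{e:system}. By Lemma \ref{l:atoms} they form a splitting.

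(ii) Necessity follows from Lemma \ref{l:split} and (i). For sufficiency, Lemma \ref{l:atoms} allows us to apply Proposition \ref{p:realize} with $K_0=\K$, $T=-\K_\lambda$ and $\bar v=\K_\gamma/T$, all evaluated at $(\gamma_0,\lambda_0)$. The break-even cost of the resulting model has the same value and gradient as $\K$ at this point, and the same Hessian nearby. So the two functions agree nearby.

(iii) Uniqueness follows from Theorem \ref{t:local}(iii). Suppose all coefficients in \eqref{e:quadratic} vanish on an open set. This is the integrability condition of Frobenius for \eqref{e:system}, so there is a local solution with any prescribed value at a given point of that set. This contradicts Theorem \ref{t:local}(iii) on a smaller window.
\end{proof}

\begin{rem}
The theorem gives a procedure. Where the polynomial in \eqref{e:quadratic} is nonzero, it leaves at most two candidates for $\theta$, and these are tested in \eqref{e:system}. Equation \eqref{e:gauss} then gives $v_i$ and $\omega_i$. If the subsidy $c(x_i)$ at a threshold is known, \eqref{e:coeff} and \eqref{e:dx} give
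\[
\mu(x_i)=u_i+\big(c(x_i)-v_i\big)\Big(\frac1{\pl v_i}-\gamma\Big),\qquad
\sigma^2(x_i)=\frac{2u_i^2\,\omega_i\,\big(c(x_i)-v_i\big)}{|\pl v_i|},
\]
with $u_i=\lambda-\gamma v_i$.
\end{rem}

\section{Twin Models}\label{s:twins}

This section shows that the exceptional case in Theorem \ref{t:local} occurs. We begin by identifying all quartics that belong to twins.

\begin{thm}\label{t:quartics}
Let $Q$ be a real polynomial of degree four, and let $\gamma_0>0$ and $\lambda_0\in\RR$. Then $Q$ is the quartic of a pair of twins on some window containing $(\gamma_0,\lambda_0)$ if and only if, at this point, $q(z)=Q(\lambda-\gamma z,z)$ has four simple real roots with
\begin{equation}\label{e:roots}
0<z_1<z_2<z_3<z_4<\lambda_0/\gamma_0,\qquad \pl z_1,\ \pl z_2>0>\pl z_3,\ \pl z_4 .
\end{equation}
The twins can then be taken smooth.
\end{thm}

\begin{proof}
For twins, interlacing gives $\{z_1,z_2\}=\{v_1,\wdt v_1\}$ and $\{z_3,z_4\}=\{v_2,\wdt v_2\}$. So \eqref{e:roots} follows from \eqref{e:signs}.

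Conversely, assume \eqref{e:roots}. Near $(\gamma_0,\lambda_0)$ the roots are smooth, and
\[
\frac1{q(z)}=\sum_{j=1}^4\frac{\rho_j}{z-z_j},\qquad \rho_j=\frac1{q'(z_j)} .
\]
The operator $\pg+z\pl$ annihilates the left side. Apply it to the right side and collect the double and simple poles at $z_j$. This gives
\[
\pg z_j+z_j\,\pl z_j=0,\qquad \pg\rho_j+\pl(z_j\rho_j)=0 .
\]
So the pairs $(z_1,z_3)$ and $(z_2,z_4)$, with weights $|\rho_j|$, both solve \eqref{e:atoms}. The $\rho_j$ alternate in sign, and $\sum_j\rho_jz_j^k=0$ for $k\le2$ because $1/q=O(z^{-4})$. Hence the two pairs have the same $n_0$, $n_1$ and $n_2$.

Apply Proposition \ref{p:realize} to each pair, with $K_0=T=1$ and a common $\bar v\in(z_2,z_3)$. The two break-even costs have the same value and gradient at $(\gamma_0,\lambda_0)$ and the same Hessian nearby, so they agree on a disc. The splittings differ, so the models are twins. Listing first the pair at which $q'>0$ gives \eqref{e:weights}.
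\end{proof}

\begin{rem}
The exception for conics in Theorem \ref{t:local}(ii) is needed. Put $D=u-4+(v-3)^2$ and $Q=D\cdot(u-4+(v-4)^2)$. For $\lambda_0=3$ and small $\gamma_0$, the roots are close to $2,3,4,5$ and satisfy \eqref{e:roots}. So do the roots for $Q+tD^2$ when $t$ is small. The pair $(z_1,z_3)$ and its weights do not depend on $t$, while different $t$ give different pairs $(z_2,z_4)$. The proof above then yields a continuum of pairwise inequivalent models with the same germ of $\K$.
\end{rem}

The twins in Theorem \ref{t:quartics} may have different subsidy functions, and their profits are matched only locally. The next example has neither limitation. It uses the following converse of Lemma \ref{l:coeff}.

\begin{lem}\label{l:build}
Let $u,v,\ell\in C^\infty[0,1]$. Assume that $u$ and $\ell$ are positive on $(0,1)$ with simple zeros at both endpoints, that $v(0)=0$, and that $c=v+\ell v'$ is strictly increasing. Then \eqref{e:coeff} defines a smooth model on $(0,1)$ with natural boundaries and frontier $(u,v)$.
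\end{lem}

\begin{proof}
Put $N(x)=u(x_0)^{-1}\exp\int_{x_0}^xdz/\ell(z)$, so that $N(0+)=0$ and $N(1-)=\infty$. Since $2\mu/\sigma^2=u'/u+1/\ell$, we have $s=1/(uN)$ and $m=N'$. Thus $M=N$ and $sM=1/u$. The integral of $s$ diverges at $0$, that of $m$ diverges at $1$, and that of $sM$ diverges at both ends. Hence both boundaries are natural and Condition \ref{c:model} holds. Finally, $(Mv)'=cm$, so the frontier is $(u,v)$.
\end{proof}

The choice $u=x(1-x)$, $v=x$ and $\ell=\e u$ gives \eqref{e:logistic} with $c(x)=x+\e x(1-x)$. The frontier does not depend on $\e$. So some knowledge of $c$ is necessary for recovering the volatility, even from the entire profit function.

\begin{thm}\label{t:example}
There are two smooth models on $(0,1)$ with the following properties. Both have the subsidy function $c(x)=x+\frac14x(1-x)$ and a strictly concave drift, and both satisfy Condition \ref{c:unimodal} for every $\gamma$. They are twins on some window, their drifts and their volatilities differ, and
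\[
F^*(p,K,\gamma)=\wdt F^*(p,K,\gamma)\qquad\text{whenever }\gamma>0\text{ and }K/p\ge3/4 .
\]
\end{thm}

\begin{proof}
\emph{Step 1: the models.} Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $[0,\frac13]$ and to $1$ on $[\frac23,1]$. For $\eta$ near $0$, define
\begin{gather*}
v^\eta(x)=(1-\zeta(x))\,e^{-\eta}x+\zeta(x)\big(1-e^\eta(1-x)\big),\\
\xi^\eta=\log\frac{v^\eta}{1-v^\eta}-\frac{\eta\,\zeta'}{\int_0^1\zeta'\,dv^\eta},\qquad
u^\eta=\frac1{(\xi^\eta)'},\qquad \ell^\eta=\frac{c-v^\eta}{(v^\eta)'} .
\end{gather*}
Write $k=e^\eta$. With $v=v^\eta(x)$ and $u=u^\eta(x)$, we have
\begin{equation}\label{e:pieces}
\begin{aligned}
x&=kv, & u&=kv(1-v) &&\text{on }[0,\tfrac13],\\
x&=1-k^{-1}(1-v),\quad & u&=k^{-1}v(1-v)\quad &&\text{on }[\tfrac23,1].
\end{aligned}
\end{equation}
As $\eta\to0$, the functions $v^\eta$, $u^\eta$ and $\ell^\eta$ converge in $C^\infty[0,1]$ to $x$, $x(1-x)$ and $\frac14x(1-x)$, and the last two vanish at both endpoints. So Lemma \ref{l:build} gives a model for each small $\eta$, with $\bar c=1$.

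The limiting drift has second derivative $-\frac72+3x\le-\frac12$. Hence for small $\eta$ the drift $\mu^\eta$ is strictly concave. Every $r_\gamma$ is then strictly concave and increasing near $0$, so Condition \ref{c:unimodal} holds. Fix $\eta>0$ so small that all this is true for $\pm\eta$, and that
\begin{equation}\label{e:close}
|u^{\pm\eta}-u^0|+|v^{\pm\eta}-v^0|<1/100\qquad\text{on }[0,1].
\end{equation}
We compare the models $\eta$ and $-\eta$. Their drifts and volatilities differ, because $\mu^\eta(x)\sim\frac54e^\eta x$ and $\sigma^\eta(x)^2\sim(\frac52e^\eta-2)x^2$ as $x\downarrow0$.

\emph{Step 2: location of the thresholds.} Let $\lambda>\gamma>0$ and suppose $\K^\eta(\gamma,\lambda)\ge\frac34$. Since $\gamma v<\lambda$, we have $\K^\eta<\int_{x_1}^{x_2}u\,d\xi=x_2-x_1$. Hence $x_1<\frac14$ and $x_2>\frac34$, so $h_\gamma^\eta>\lambda$ at $\frac14$ and at $\frac34$. At $x=\frac14$ we have $u=\frac14(1-v)$, so $\gamma<u+\gamma v$ forces $\gamma<\frac14$.

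At $\frac13$ and at $\frac23$, the parabola $h_\gamma^0$ lies $\frac5{144}$ above its chord over $[\frac14,\frac34]$. As $\frac5{144}>\frac2{100}$, \eqref{e:close} gives $h_\gamma^{-\eta}>\lambda$ at $\frac13$ and at $\frac23$. Thus $(\gamma,\lambda)$ is regular for both models, and in both $x_1<\frac13$ and $x_2>\frac23$.

\emph{Step 3: equality of the break-even costs.} For $\kappa\in\{k,k^{-1}\}$, let $z_\kappa^-<z_\kappa^+$ be the roots of $\kappa z(1-z)+\gamma z=\lambda$. By Step 2 and \eqref{e:pieces}, the pair $(v_1,v_2)$ is $(z_k^-,z_{1/k}^+)$ for the model $\eta$ and $(z_{1/k}^-,z_k^+)$ for the model $-\eta$. In particular, all four roots lie in $(0,1)$. Put
\[
\Psi_\kappa(z)=\kappa z+(\lambda-\gamma)\log(1-z)-\lambda\log z .
\]
The term with $\zeta'$ in $\xi^\eta$ contributes nothing to $B\xi(x_1,x_2)$. By an integration by parts, it contributes $\eta$ to $Bg(x_1,x_2)=\int_{x_1}^{x_2}v\,d\xi$. Therefore
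\begin{align*}
\K^\eta&=1-k^{-1}+\gamma\eta+\Psi_{1/k}(z_{1/k}^+)-\Psi_k(z_k^-),\\
\K^{-\eta}&=1-k-\gamma\eta+\Psi_k(z_k^+)-\Psi_{1/k}(z_{1/k}^-).
\end{align*}
Vieta's formulas give
\[
\kappa(z_\kappa^-+z_\kappa^+)=\kappa+\gamma,\qquad z_\kappa^-z_\kappa^+=\frac\lambda\kappa,\qquad (1-z_\kappa^-)(1-z_\kappa^+)=\frac{\lambda-\gamma}\kappa .
\]
Hence $\Psi_\kappa(z_\kappa^-)+\Psi_\kappa(z_\kappa^+)$ equals $\kappa+\gamma\log\kappa$ plus a term that does not depend on $\kappa$. It follows that
\[
\K^\eta-\K^{-\eta}=k-k^{-1}+2\gamma\eta+(k^{-1}-\gamma\eta)-(k+\gamma\eta)=0 .
\]

\emph{Step 4: conclusion.} Steps 2 and 3 apply equally with $\eta$ and $-\eta$ exchanged. So the two break-even costs agree wherever one of them is at least $\frac34$. Both profits are at least $\gamma$, and \eqref{e:dual} now shows that they agree for $p=1$ and $K\ge\frac34$. Homogeneity gives the statement for general $p$.

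The set $\{\lambda>\gamma>0:\K^\eta>\frac34\}$ is open. It is nonempty because $\K^\eta\ge\int_0^1(1-\lambda/u^\eta)^+dx\to1$ as $\lambda\downarrow0$. On each of its components the models are twins, since $z_k^-\ne z_{1/k}^-$.
\end{proof}

Here the quartic is the union of the parabolas $u=e^{\pm\eta}v(1-v)$. Each model has one arc on each parabola. By Theorem \ref{t:local}(ii), these data therefore have exactly two explanations up to equivalence.

\section{Sensitivity Results}\label{s:sens}

Let $\zz=(y^*-w^*)/B\xi(w^*,y^*)$ be the optimal supply rate. The sensitivity table of \citet[Proposition 6.3]{HSZ} leaves open the signs of $\partial_pw^*$, $\partial_K\zz$ and $\partial_\gamma\zz$. The splitting shows how these signs are linked.

\begin{prop}\label{p:sens}
On any open set of regular triples, $\partial_pw^*\ge0$ implies $\partial_K\zz<0$, and $\partial_pw^*\le0$ implies $\partial_\gamma\zz<0$. Hence the only possible strict sign patterns of $(\partial_pw^*,\partial_K\zz,\partial_\gamma\zz)$ are
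\[
(+,-,+),\qquad(+,-,-),\qquad(-,+,-),\qquad(-,-,-).
\]
Each of them occurs in a smooth model in which $\mu$ and $c$ are strictly concave.
\end{prop}

\begin{proof}
By homogeneity we may evaluate the derivatives at $p=1$. Put $T=-\K_\lambda$, $\bar v=\K_\gamma/T$ and
\[
e_i=u_i-\zz=\gamma(\bar v-v_i)-K/T .
\]
By Lemma \ref{l:split}, $F^*$ and the thresholds are $C^1$, and $dF^*=\zz\,dp-dK/T+\bar v\,d\gamma$. Differentiating \eqref{e:foc} and then the definition of $\zz$ gives
\begin{align*}
-h_\gamma'(x_i)\,dx_i&=e_i\,dp+dK/T+(v_i-\bar v)\,d\gamma,\\
T\,d\zz&=\sum_{i=1}^2\omega_ie_i\big[e_i\,dp+dK/T+(v_i-\bar v)\,d\gamma\big].
\end{align*}
So the three derivatives have the signs of
\begin{equation}\label{e:three}
-e_1,\qquad \omega_1e_1+\omega_2e_2,\qquad \omega_1e_1(v_1-\bar v)+\omega_2e_2(v_2-\bar v).
\end{equation}
Since $v_1<\bar v<v_2$, we have $e_2<0$, and both implications follow.

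For the examples, let $\gamma\in\{0,\frac12\}$, $j\in\{1,2\}$ and $0<\tau<1$. Put $x_1=\frac13$, $x_2=\frac23$ and $\lambda=1$. Choose $h\in C^\infty[0,1]$ with $h''<0$ and
\[
h(0)=0,\quad h(x_1)=h(x_2)=1,\quad h(1)=\gamma,\quad |h'(x_j)|=\tau,\quad |h'(x_{3-j})|=1 .
\]
This is possible because the prescribed slopes lie strictly between the slopes of the adjacent chords. Apply Lemma \ref{l:build} with $u=h-\gamma x$, $v=x$ and $\ell=\e x(1-x)$. For small $\e$, both $\mu$ and $c$ are strictly concave, and Condition \ref{c:unimodal} holds for all subsidy scales.

On $[x_1,x_2]$ we have $1\le h\le1+\tau$ and $\frac23\le u\le2$. Thus $0<K/T\le\tau$, and $\bar v$ stays away from $v_1$ and $v_2$ as $\tau\downarrow0$, while $\omega_j/\omega_{3-j}\to\infty$. If $\gamma=\frac12$ and $\tau$ is small, then $e_1>0>e_2$, and both are bounded and bounded away from zero. If $\gamma=0$, then $e_1=e_2<0$. In either case the $j$th terms dominate the sums in \eqref{e:three} for small $\tau$.

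For $j=1$ and $j=2$ respectively, we obtain $(-,+,-)$ and $(-,-,-)$ when $\gamma=\frac12$, and $(+,-,+)$ and $(+,-,-)$ when $\gamma=0$. In the last two models, the signs in \eqref{e:three} persist for small $\gamma>0$ by continuity.
\end{proof}

Thus a higher fixed cost can raise the supply, and so can a higher subsidy for the standing stock, but the two effects never occur at the same parameter values.

\section{Conclusions and Remarks}\label{s:concl}

For the models considered here, a second revenue source makes the dynamics recoverable from profits. Given the state interval and the subsidy function, small subsidies and all fixed costs determine the drift and the volatility. Local data at regular parameters determine the frontier near the two thresholds up to a shift, unless the model has a twin. Twins are governed by plane quartics. Analyticity excludes them, whereas smoothness and concavity do not.

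All results assume exact data, and no stability estimates are proved. The twins of Theorem \ref{t:example} converge to an analytic model as $\eta\to0$, so having no twin is not an open property. The existence result in Theorem \ref{t:range} is local and is restricted to smooth functions. A global characterization of profit functions, statistical estimation from finitely many parameter values, and the corresponding questions under discounting remain open.

\appendix
\section{Technical Proofs}\label{app}

\begin{proof}[Proof of Proposition \ref{p:realize}]
By the method of characteristics, a smooth solution of \eqref{e:atoms} is determined near $(\gamma_0,\lambda_0)$ by its values on the line $\gamma=\gamma_0$. The splitting of a smooth model solves \eqref{e:atoms} by Lemmas \ref{l:split} and \ref{l:atoms}. It is therefore enough to match the splitting on this line, and the three numbers at $(\gamma_0,\lambda_0)$. We build the model in the coordinate $t=\xi(x)$. Write $v_i^0=v_i(\gamma_0,\lambda_0)$.

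\emph{Step 1: the frontier.} For $\lambda$ near $\lambda_0$, put
\[
t_1(\lambda)=\int_{\lambda_0}^\lambda\omega_1(\gamma_0,z)\,dz,\qquad t_2(\lambda)=T-\int_{\lambda_0}^\lambda\omega_2(\gamma_0,z)\,dz .
\]
Define smooth germs $H$ and $V$ at $t=0$ and $t=T$ by $H(t_i(\lambda))=\lambda$ and $V(t_i(\lambda))=v_i(\gamma_0,\lambda)$. Then $H'(0)>0>H'(T)$, and $V'(0)$ and $V'(T)$ are positive.

Choose $V_\infty\in(v_2^0,\lambda_0/\gamma_0)$. Extend $V$ smoothly to $\RR$ so that $V'>0$, $V(-\infty)=0$, $V(\infty)=V_\infty$ and $\int_0^TV\,dt=\bar vT$. The integral condition can be met because the extensions form a convex set, and their averages over $[0,T]$ come arbitrarily close to $v_1^0$ and to $v_2^0$. We also arrange that $V'$ is a multiple of $e^{-|t|}$ on each tail.

Extend $H$ to $[0,T]$ so that its only critical point is a nondegenerate maximum at $T/2$, and so that $\int_0^T(H-\lambda_0)\,dt=K_0$. Again the extensions form a convex set, and the integral takes arbitrarily small and arbitrarily large positive values. On $[T,\infty)$, let $H$ decrease to $\gamma_0V_\infty$ with $H'<0$, and let $H'$ be a multiple of $e^{-t}$ for large $t$.

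On $(-\infty,0]$, set $H=\phi(V)$, where $\phi$ is smooth on $[0,v_1^0]$ with $\phi'>0$. We give $\phi$ the germ of $H\circ V^{-1}$ at $v_1^0$, and take $\phi(z)=\lambda_0z/v_1^0$ on $[0,z_0]$. Here $z_0<v_1^0$ is chosen so that $\phi(z_0)>\gamma_0v_1^0$. Then $\phi(z)>\gamma_0z$ for $0<z\le v_1^0$.

With these choices, $L=H-\gamma_0V$ is positive on $\RR$ and is a multiple of $e^{-|t|}$ on each tail.

\emph{Step 2: the diffusion.} The function $\chi(t)=\int_{-\infty}^tL(z)\,dz$ maps $\RR$ diffeomorphically onto a bounded interval $\I=(0,b)$. For $\e>0$, define
\[
\mu\circ\chi=L+\e L',\qquad \sigma\circ\chi=\sqrt{2\e}\,L,\qquad c\circ\chi=V+\e V' .
\]
By It\^o's formula, $X_0$ is the image under $\chi$ of a Brownian motion with drift $1$ and variance parameter $2\e$. Both boundaries are therefore natural, and the left one is non-attracting. Taking $x_0=\chi(0)$, we have $s\,dx=e^{-t/\e}dt$ and $M\circ\chi=e^{t/\e}$. Hence $d\xi=dt$, $u\circ\chi=L$ and $v\circ\chi=V$. In particular, $\bar c=V_\infty$, and $sM\to\infty$ at $b$. The drift tends to $0$ at both ends. Since $V''/V'$ is bounded, $c$ is strictly increasing for small $\e$. So Condition \ref{c:model} holds.

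\emph{Step 3: regularity.} We have
\[
(r_\gamma\circ\chi)'=H'+\e H''+(\gamma-\gamma_0)(V'+\e V'').
\]
Choose a compact neighborhood of $T/2$ on which $H''<0$. Outside it, $|H''|+|V'|+|V''|\le C|H'|$ for some constant $C$, because of the exponential tails. Let $\e$ and $|\gamma-\gamma_0|$ be small. Then $(r_\gamma\circ\chi)'$ has the sign of $H'$ outside this neighborhood and is strictly decreasing inside it. Thus Condition \ref{c:unimodal} holds.

Also $\lambda_0>\gamma_0\bar c$, and $h_{\gamma_0}\circ\chi=H$ crosses the level $\lambda_0$ with nonzero slope at $0$ and at $T$. So all pairs near $(\gamma_0,\lambda_0)$ are regular.

On the line $\gamma=\gamma_0$ the thresholds are $\chi(t_i(\lambda))$. The splitting of the model there is $V(t_i)=v_i$ and $1/|H'(t_i)|=\omega_i$. Finally, at $(\gamma_0,\lambda_0)$, \eqref{e:ramp} and \eqref{e:first} give $\K=K_0$, $\K_\gamma=\bar vT$ and $\K_\lambda=-T$.
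\end{proof}

\end{document}
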